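# A short proof of the oracle inequality for the Lasso with within group structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of van de Geer's sparsity oracle inequality for the group Lasso with within group weights. The compatibility condition is rewritten as an inequality valid for all vectors, whose slack also pays for replacing the population matrix by the Gram matrix. The theorem then follows by comparing the estimator with one midpoint. The resulting bound has leading constant one, and the restriction on the size of the index set is relaxed by a factor 128.

*Keywords and phrases:* compatibility condition, group Lasso, sharp oracle inequality.

## 1. Introduction

Consider the regression model

$$\mathbf Y=\mathbf X\beta^0+\epsilon=\sum_{j=1}^p\mathbf X_j\beta_j^0+\epsilon,\qquad \epsilon\sim\mathcal N(0,I),$$

where the $\mathbf X_j$ are fixed $(n\times T)$-matrices with $\mathbf X_j^\top\mathbf X_j/n=I$. The setting of van de Geer [9] is $pT>n$, of which we only use $pT\ge2$. Let $W$ be the diagonal matrix with entries $0<w_1\le\dots\le w_T$, and put

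$$\mathrm{pen}_1(\beta):=\lambda\sum_{j=1}^p\|\beta_j\|_2,\qquad \mathrm{pen}_2(\beta):=\lambda\mu\sum_{j=1}^p\|W\beta_j\|_2,\qquad \mathrm{pen}:=\mathrm{pen}_1+\mathrm{pen}_2 .$$

(Infinite weights are allowed: one then works on the subspace where the penalty is finite.) The structured group Lasso $\hat\beta$ is any minimizer of

$$\|\mathbf Y-\mathbf X\beta\|_2^2/n+\mathrm{pen}(\beta).$$

This estimator adds to the group Lasso of Yuan and Lin [11] a smoothness term in the spirit of Meier et al. [7]. Theorem 6.1 of [9] is a sparsity oracle inequality for it; see also Bühlmann and van de Geer [2, Section 8.4]. The proof in [9] first transfers compatibility on a cone from a population matrix to the Gram matrix, by a self-bounding argument. It then distinguishes two cases, in one of which the estimation error is shown to lie in the cone.

Later proofs of sharp oracle inequalities start from a convexity argument of Koltchinskii et al. [6]. Van de Geer [10] and Bellec et al. [1] carry this out for general classes of norms, using a limit or a subgradient, followed by a case analysis. They assume compatibility for the Gram matrix itself, so the transfer step would still be needed here. The closest later result is that of Tan and Zhang [8, Theorem 2]. It treats double penalties and population compatibility in general additive models, under entropy and norm-convergence assumptions, with leading constant larger than one.

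We use instead a form of compatibility that holds for all vectors and has a slack term. This device is not ours. It appears in Juditsky and Nemirovski [5], for groups in Juditsky et al. [4], and in de Castro [3], whose Theorem 2.1 ends with the same kind of computation as our proof. The splitting of each group at a truncation level is from [9]. Our midpoint comparison is the standard strong convexity argument, a finite version of the one in [6].

What we add is the observation that the slack is needed only outside the cone, whereas the change of matrix is needed only inside it. One term can therefore pay for both. No compatibility constant for the Gram matrix has to be derived, and we never have to locate the estimation error relative to the cone. Moreover, a single estimate controls both the noise and the change of matrix.

Section 2 contains this estimate and Section 3 the probability bound. Compatibility is treated in Section 4, and the oracle inequality is stated in Section 5. Section 6 explains why a normalization used tacitly in [9] cannot simply be omitted. The proofs are collected in Section 7.

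## 2. The size of the penalty

Put $R^2(t):=\sum_{t<s\le T}w_s^{-2}$, and let $T_0$ be the least $t\in\{1,\dots,T\}$ with $R(t)\le t/\sqrt n$. It exists because $R(T)=0$. Fix $x>0$ and define

$$a:=\sqrt{\frac{4x+4\log p}{T_0}},\qquad \xi_0^2:=1+a+a^2,\qquad \nu_0^2:=2x+2\log(pT).$$

Both $\xi_0$ and $\nu_0$ exceed one. As in [9], the tuning parameters satisfy

$$\lambda\ge8\xi_0\sqrt{T_0/n},\qquad \lambda\mu\ge8\nu_0T_0/n. \tag{2.1}$$

Let

$$K:=\Big\{v\in\mathbb R^{pT}:\ \max_j\sum_{t\le T_0}v_{j,t}^2\le\xi_0^2T_0,\ \ \|v\|_\infty\le\nu_0\Big\}.$$

**Lemma 2.1.** *Every $v\in K$ and $\delta\in\mathbb R^{pT}$ satisfy*

$$v^\top\delta\le\sqrt n\,\mathrm{pen}(\delta)/8 .$$

*In particular, $\|\delta\|_1\le\sqrt n\,\mathrm{pen}(\delta)/8$.*

## 3. Bounding the noise

Write $V:=\mathbf X^\top\epsilon/\sqrt n$. The event on which the oracle inequality of [9] is asserted is precisely

$$\mathcal T:=\{V\in K\}.$$

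**Lemma 3.1.** *The event $\mathcal T$ has probability at least $1-3e^{-x}$.*

## 4. Compatibility for all vectors

Let $\hat\Sigma:=\mathbf X^\top\mathbf X/n$, and let $\Sigma$ be a positive semi-definite matrix of the same size, with diagonal blocks $\Sigma_j$. Write $\|b\|_A^2:=b^\top Ab$, and let $\Delta:=\|\hat\Sigma-\Sigma\|_\infty$ be the largest absolute entry of $\hat\Sigma-\Sigma$. For $S\subset\{1,\dots,p\}$, the vector $\delta_S$ is obtained from $\delta$ by setting the groups outside $S$ to zero. The cone used in [9] is

$$\begin{aligned}\mathcal R(S)&:=\{\delta:\ \mathrm{pen}_1(\delta_{S^c})+\mathrm{pen}_2(\delta)\le3\,\mathrm{pen}_1(\delta_S)\}\\&\phantom{:}=\{\delta:\ \mathrm{pen}(\delta)\le4\,\mathrm{pen}_1(\delta_S)\}.\end{aligned}$$

**Definition** ([9]). *The set $S$ satisfies the compatibility condition with constant $\phi(S)>0$ if*

$$\lambda\sum_{j\in S}\|\delta_j\|_{\Sigma_j}\le L\|\delta\|_\Sigma\quad\text{for all }\delta\in\mathcal R(S),\qquad\text{where } L:=\frac{\lambda\sqrt{|S|}}{\phi(S)}. \tag{4.1}$$

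The class $\mathcal S(\Sigma)$ of [9] consists of the sets satisfying (4.1) with $n\Delta L^2\le1/128$.

It is taken for granted in [9] that $\phi(S)\le1$; see the proof of Lemma 5.1 there. In this section and the next we assume less, namely that

$$\phi(S)\le1\quad\text{or}\quad\text{the diagonal entries of }\Sigma\text{ are positive}. \tag{4.2}$$

In particular, for the usual choice $\Sigma_j=I$ there is no restriction on $\phi(S)$.

**Lemma 4.1.** *Let $S$ satisfy (4.1) with $n\Delta L^2\le1$. Then for every $\delta\in\mathbb R^{pT}$,*

$$\mathrm{pen}_1(\delta_S)\le L\|\delta\|_{\hat\Sigma}+\tfrac14\mathrm{pen}(\delta).$$

## 5. A sharp oracle inequality

**Theorem 5.1.** *Let the tuning parameters satisfy (2.1). Then $\mathbb P(\mathcal T)\ge1-3e^{-x}$. On $\mathcal T$, for every $S$ satisfying the compatibility condition with*

$$\frac{n\lambda^2\|\hat\Sigma-\Sigma\|_\infty|S|}{\phi^2(S)}\le1,$$

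*and for every $\beta\in\mathbb R^{pT}$,*

$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\tfrac14\mathrm{pen}(\hat\beta-\beta)\le\|\beta-\beta^0\|_{\hat\Sigma}^2+\frac{2\lambda^2|S|}{\phi^2(S)}+2\,\mathrm{pen}_1(\beta_{S^c})+2\,\mathrm{pen}_2(\beta). \tag{5.1}$$

*In particular, on $\mathcal T$, for every $S\in\mathcal S(\Sigma)$ and every $\beta_S$,*

$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\mathrm{pen}(\hat\beta-\beta_S)\le4\bigg\{\frac{4\lambda^2|S|}{\phi^2(S)}+\|\beta_S-\beta^0\|_{\hat\Sigma}^2+2\,\mathrm{pen}_2(\beta_S)\bigg\}. \tag{5.2}$$

Inequality (5.2) is Theorem 6.1 of [9], with the same event, tuning parameters, cone and constants. As a bound on the prediction error, (5.1) lowers the factor in front of the approximation error from 4 to 1, and the factor in front of $\lambda^2|S|/\phi^2(S)$ from 16 to 2.

The theorem also confirms the constants stated in [9], which the argument printed there does not quite deliver. In the notation of [9], the proof of Lemma 5.1 uses $8\eta\le1/2$, whereas the hypothesis gives $(8\eta)^2\le1/2$. Case i) of the main proof uses $24uv\le3u^2+16v^2$, which fails for $u=4v>0$.

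## 6. A degenerate case

The following example plays no part in the proofs. It shows that (5.2) is false if (4.2) is dropped altogether.

Take $n=T=1$, $p\ge2$, $\mathbf X=(1,\dots,1)$, $\Sigma=0$ and $S=\{1\}$. Choose $\lambda,\mu$ as in (2.1), which here does not involve $w_1$. Put $w_1=1/(16\mu)$ and $\beta^0=(\lambda/4,0,\dots,0)^\top$. Condition (4.1) holds with any constant, so we may take $\phi^2(S)>128\max(1,\lambda^2)$. Then $S\in\mathcal S(\Sigma)$.

On $\mathcal T$ we have $|\epsilon|\le\xi_0\le\lambda/8$, and so $|\mathbf Y|<\lambda/2$. The criterion at $b$ is at least $\mathbf Y^2+(\lambda-2|\mathbf Y|)\|b\|_1$, whence $\hat\beta=0$. For $\beta_S=\beta^0$, the left side of (5.2) is at least $\lambda^2/4$, while the right side equals $16\lambda^2/\phi^2(S)+\lambda^2/8<\lambda^2/4$.

## 7. Proofs

**Proof of Lemma 2.1.** Apply the Cauchy–Schwarz inequality separately to the coordinates $t\le T_0$ and $t>T_0$, and then use $R(T_0)\le T_0/\sqrt n$ and (2.1):

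$$v_j^\top\delta_j\le\xi_0\sqrt{T_0}\,\|\delta_j\|_2+\nu_0R(T_0)\|W\delta_j\|_2\le\frac{\sqrt n}{8}\big(\lambda\|\delta_j\|_2+\lambda\mu\|W\delta_j\|_2\big).$$

Now sum over $j$. For the second claim take $v=\mathrm{sign}(\delta)$, which lies in $K$ because $\xi_0,\nu_0\ge1$. □

**Proof of Lemma 3.1.** Each $V_j$ is standard normal in $\mathbb R^T$. Hence

$$\mathbb P(|V_{j,t}|>\nu_0)\le2e^{-\nu_0^2/2}=2e^{-x}/(pT),$$

and $\chi_j^2:=\sum_{t\le T_0}V_{j,t}^2$ satisfies $\mathbb E\,e^{\theta\chi_j^2}=(1-2\theta)^{-T_0/2}$ for $\theta<1/2$. Taking $y=a+a^2/2$ in $e^y\ge1+y+y^2/2$ shows that $\xi_0^2\le e^{a+a^2/2}$. Markov's inequality with $2\theta=1-\xi_0^{-2}$ therefore gives

$$\mathbb P(\chi_j^2>\xi_0^2T_0)\le\big(\xi_0^2\,e^{-a-a^2}\big)^{T_0/2}\le e^{-a^2T_0/4}=e^{-x}/p .$$

Summed over their indices, the two bounds total $3e^{-x}$. □

**Proof of Lemma 4.1.** If $\delta=0$ or $\delta\notin\mathcal R(S)$, then already $\mathrm{pen}_1(\delta_S)\le\frac14\mathrm{pen}(\delta)$. So let $0\ne\delta\in\mathcal R(S)$.

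For every $b$ we have $|b^\top(\hat\Sigma-\Sigma)b|\le\Delta\|b\|_1^2$, so $\|b\|_{\hat\Sigma}$ and $\|b\|_\Sigma$ differ by at most $\sqrt\Delta\|b\|_1$. Apply this to each group of $\delta$, recalling that $\hat\Sigma$ has identity diagonal blocks. Then use (4.1), and apply it once more to $\delta$ itself:

$$\mathrm{pen}_1(\delta_S)\le\lambda\sum_{j\in S}\|\delta_j\|_{\Sigma_j}+\lambda\sqrt\Delta\,\|\delta\|_1\le L\|\delta\|_{\hat\Sigma}+(L+\lambda)\sqrt\Delta\,\|\delta\|_1 .$$

Provided $\lambda\le L$, Lemma 2.1 bounds the last term by $2L\sqrt{n\Delta}\,\mathrm{pen}(\delta)/8\le\frac14\mathrm{pen}(\delta)$, as required.

As $0\ne\delta\in\mathcal R(S)$, the set $S$ is non-empty, so $\lambda\le L$ is immediate when $\phi(S)\le1$. Under the other alternative in (4.2), note that $\mu w_1\mathrm{pen}_1(\delta)\le\mathrm{pen}_2(\delta)\le3\,\mathrm{pen}_1(\delta)$, so $\mu w_1\le3$. The first coordinate vector $e$ of any group in $S$ thus lies in $\mathcal R(S)$. For this vector (4.1) reads $\lambda\|e\|_\Sigma\le L\|e\|_\Sigma$, and $\|e\|_\Sigma>0$. □

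**Proof of Theorem 5.1.** The probability bound is Lemma 3.1. Suppose that $\mathcal T$ occurs, and put $\delta:=\hat\beta-\beta$. Up to an additive constant, the criterion minimized by $\hat\beta$ is

$$F(b):=\|b-\beta^0\|_{\hat\Sigma}^2-2V^\top b/\sqrt n+\mathrm{pen}(b).$$

By the parallelogram law and the convexity of the penalty,

$$F(\hat\beta)\le F\Big(\frac{\hat\beta+\beta}{2}\Big)\le\frac{F(\hat\beta)+F(\beta)}{2}-\frac14\|\delta\|_{\hat\Sigma}^2. \tag{7.1}$$

The penalty is the sum of the seminorms $Q(b):=\mathrm{pen}_1(b_S)$ and $N(b):=\mathrm{pen}_1(b_{S^c})+\mathrm{pen}_2(b)$. The triangle inequality gives $Q(\beta)-Q(\hat\beta)\le Q(\delta)$ and $N(\beta)-N(\hat\beta)\le2N(\beta)-N(\delta)$. Rearranging (7.1), we obtain

$$\begin{aligned}
\|\hat\beta-\beta^0\|_{\hat\Sigma}^2-\|\beta-\beta^0\|_{\hat\Sigma}^2+\tfrac12\|\delta\|_{\hat\Sigma}^2
&\le2V^\top\delta/\sqrt n+\mathrm{pen}(\beta)-\mathrm{pen}(\hat\beta)\\
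&\le\tfrac14\mathrm{pen}(\delta)+Q(\delta)-N(\delta)+2N(\beta)&&\text{(Lemma 2.1)}\\
&=2Q(\delta)-\tfrac34\mathrm{pen}(\delta)+2N(\beta)\\
&\le2L\|\delta\|_{\hat\Sigma}-\tfrac14\mathrm{pen}(\delta)+2N(\beta)&&\text{(Lemma 4.1)}.
\end{aligned}$$

Since $2L\|\delta\|_{\hat\Sigma}\le\frac12\|\delta\|_{\hat\Sigma}^2+2L^2$, this proves (5.1). Taking $\beta=\beta_S$ and multiplying by 4 yields (5.2). □
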